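# The limits of causal mediation analysis for stochastic interventions without mediator positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic interventions can remove the need for positivity of the exposure, but the stochastic interventional (in)direct effects of Hejazi, Rudolph, van der Laan and Díaz still need positivity of the mediator. We determine how far this requirement, and its statistical cost, can be reduced by any redefinition of the effects. We consider all decompositions of the population intervention effect that satisfy two null criteria, and the subclass that is monotone in the outcome, which includes every decomposition defined by a mediator intervention. We assume no unmeasured confounding, a square-integrable exposure density ratio, and a bounded but otherwise unrestricted outcome mechanism.

An identified monotone decomposition exists if and only if a version of Hall's marriage condition holds. When the law of the covariates, exposure, intermediate confounders and mediators is known, we find the minimax risk over all decompositions and estimators, up to universal constants at every sample size. In the root-$n$ regime we find the exact constant, which in the monotone class is attained by an explicit mediator intervention. With $p$ conditionally i.i.d. mediators, the limiting risk in the monotone class is the value of a transport problem. In a Gaussian randomized trial with an exposure shift $\delta$, monotone decompositions have sample size threshold $\exp(p\delta^2/2)$, whereas a non-monotone one is estimable as soon as $n/p\to\infty$. Under regularity and nuisance rate conditions, we also give asymptotically normal estimators that do not require the law to be known.

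## 1 Introduction

Separating the direct effect of an exposure from its effect through a mediator requires variation in the mediator that the exposure does not explain. Such variation may be scarce. A dose can nearly determine the concentration of a drug in the blood, and a large panel of biomarkers can nearly reveal the dose.

The natural (in)direct effects (Robins and Greenland, 1992; Pearl, 2001) and their interventional counterparts (VanderWeele et al., 2014) address this through positivity assumptions on both the exposure and the mediator. For total effects, stochastic interventions offer a way around positivity, since the new exposure distribution can be placed inside the support of the old one (Díaz and van der Laan, 2012; Kennedy, 2019). Díaz and Hejazi (2020) decomposed these total effects, and Hejazi et al. (2023) gave a decomposition that remains identified under intermediate confounding. The latter authors remark that the stochastic framework dispenses with the usual positivity conditions on the exposure and mediator mechanisms. Their identification theorem nevertheless assumes mediator positivity, and their efficient influence functions contain ratios of mediator densities. This leaves open whether a better definition of the effects could do for the mediator what stochastic interventions do for the exposure.

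Recent work studies the problem for particular estimands. Chatton et al. (2026) examine how to check mediator positivity, and He and Zhang (2026) propose weighted controlled effects for settings where it fails. Bai et al. (2026) modify the natural exposure while retaining the natural mediator, under a support condition within strata of the mediator. Couplings have been used to sharpen sensitivity bounds for stochastic interventions (Levis et al., 2024) and to bound path-specific effects (Levis and Bonvini, 2026). We know of no earlier risk bound that holds for all definitions of the (in)direct effects at once.

Two other lines of work shape our approach. Crump et al. (2009) and Li et al. (2018) choose among total effect estimands by minimizing a variance bound. Miles (2023) judges indirect effect measures by the criteria they satisfy. We combine these ideas by fixing minimal criteria and minimizing the minimax risk over every estimand that meets them, linear or not. The analysis draws on the duality between moduli of continuity and linear estimators (Donoho, 1994) and on the theory of measures with given marginals (Hall, 1935; Strassen, 1965).

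In the present work, we give a necessary and sufficient condition for some decomposition to be identified (Theorem 1). For bounded outcomes and a known law of the other variables, we characterize the smallest attainable risk (Theorem 2) and its exact asymptotic constant (Theorem 3). We give conditions for inference when that law is estimated (Theorem 4). Finally, we compute the limiting risk with many conditionally i.i.d. mediators (Theorem 5). In a Gaussian trial, requiring that the effects arise from an intervention raises the necessary sample size from linear to exponential in the number of mediators (Corollary 1).

## 2 Mediation analysis without mediator positivity

Let $W$ denote covariates, $A$ an exposure, $L$ intermediate confounders, $Z$ mediators, and $Y\in[0,1]$ an outcome. All variables take values in Polish spaces, and $W$ or $L$ may be absent. We use the structural equation model

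$$W=f_W(U_W),\quad A=f_A(W,U_A),\quad L=f_L(A,W,U_L),\quad Z=f_Z(L,A,W,U_Z),\quad Y=f_Y(Z,L,A,W,U_Y),$$

with mutually independent exogenous variables and $U_Y$ uniform on $[0,1]$. There is therefore no unmeasured confounding. We observe $n$ i.i.d. copies of $(W,A,L,Z,Y)$, with empirical distribution $\mathsf P_n$.

Write $X=(W,A,L)$ and $V=(W,Z)$. We hold the first four equations fixed and call the law $\mathsf P$ of $(X,Z)$ the *design*. Norms $\|\cdot\|$ and $\|\cdot\|_1$ are those of $L_2(\mathsf P)$ and $L_1(\mathsf P)$. The outcome equation is arbitrary, so

$$m(x,z)=\mathsf E\,f_Y(z,l,a,w,U_Y)$$

ranges over the set $\mathcal M$ of all Borel functions with values in $[0,1]$. The function $m$ is defined at every $(x,z)$, but the data determine it only $\mathsf P$-almost surely.

A stochastic intervention replaces the exposure density $g(a\mid w)$ by $g_\delta(a\mid w)$. Examples are the exponential tilt $g_\delta\propto\exp(\delta a)g$ and the density induced by a modified treatment policy $d(A,W)$. The following assumption is in force throughout.

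**Assumption 1 (Exposure overlap).** The law $g_\delta(\cdot\mid W)$ is absolutely continuous with respect to $g(\cdot\mid W)$, and $r=g_\delta(A\mid W)/g(A\mid W)$ satisfies $\|r\|<\infty$.

The population intervention effect is then $\mathsf E(Y)-\mathsf E(Y_{A_\delta})=\mathsf E(m)-\mathsf E(rm)$. It is identified whatever the mediator mechanism.

### 2.1 Stochastic interventional mediation effects

Hejazi et al. (2023) study $\psi_{D,\delta}=\theta_{1,0}-\theta_{2,\delta}$ and $\psi_{I,\delta}=\theta_{2,\delta}-\theta_{1,\delta}$, where

$$\theta_{1,\delta}=\mathsf E\Big\{r\int m(X,z)\,\mathsf P(dz\mid A,W)\Big\},\qquad \theta_{2,\delta}=\mathsf E\Big\{r\int m(X,z)\,\mathsf P(dz\mid W)\Big\}.$$

The term $\theta_{2,\delta}$ separates the pathways: $X$ has its post-intervention law, while $V$ keeps its natural law. Under mediator positivity,

$$\theta_{2,\delta}=\mathsf E(H_\circ Y),\qquad H_\circ=r\,\frac{d\mathsf P(Z\mid W)}{d\mathsf P(Z\mid X)}.$$

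### 2.2 Valid and monotone decompositions

Any decomposition of the population intervention effect can be written as

$$\mathrm{DE}=\mathsf E(m)-\Theta(m),\qquad \mathrm{IE}=\Theta(m)-\mathsf E(rm).$$

We call the map $\Theta:\mathcal M\to\mathbb R$ its *cross mean*. It may depend on the design and on $g_\delta$ in any way.

**Definition.** A cross mean is *valid* if it satisfies two null criteria.

- If $m(x,z)=f(x)$ everywhere, then $\mathrm{IE}=0$. That is, $\Theta(f)=\mathsf E(rf)$.
- If $m(x,z)=h(w,z)$ everywhere, then $\mathrm{DE}=0$. That is, $\Theta(h)=\mathsf E(h)$.

A valid cross mean is *monotone* if $m\le m'$ everywhere implies $\Theta(m)\le\Theta(m')$. We write $\mathcal D_\pm$ for the valid cross means and $\mathcal D_+$ for the monotone ones.

Monotonicity here concerns the outcome mechanism, and differs from the criterion of that name in Miles (2023).

A *mediator intervention* draws $A$ from $g_\delta$, lets $L$ respond, and then draws $Z$ from a kernel $k(dz\mid X)$ chosen so that $V$ retains its natural law. The mean outcome under any mediator intervention belongs to $\mathcal D_+$. This includes $\theta_{2,\delta}$ and the cross mean of Díaz and Hejazi (2020). The effects $\psi_{D,\delta}$ and $\psi_{I,\delta}$ use different endpoints when $L$ is present, but they are also covered, because $\mathsf E(m)-\psi_{D,\delta}$ and $\mathsf E(rm)+\psi_{I,\delta}$ both belong to $\mathcal D_\pm$.

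For any functional $\Psi$ on $\mathcal M$, and for $s\in\{+,\pm\}$, define

$$R_n(\Psi)=\inf_{\hat\Psi}\sup_{f_Y}\big[\mathsf E\{\hat\Psi-\Psi(m)\}^2\big]^{1/2},\qquad R_n^s=\inf_{\Theta\in\mathcal D_s}R_n(\Theta).$$

Estimators may use the design, so our lower bounds also apply when it is unknown. The quantities $\mathsf E(m)$ and $\mathsf E(rm)$ have risk at most $\|r\|/(2\sqrt n)$. Hence the risks of DE and IE differ from that of $\Theta$ by at most this amount.

### 2.3 Identification

We call $\Theta$ *identified* if $\Theta(m)=\Theta(m')$ whenever $m=m'$ almost surely. All proofs are in the Supplementary Materials.

**Theorem 1 (Identification).** *The following are equivalent.*

1. *Some $\Theta\in\mathcal D_+$ is identified.*
2. *Some $\Theta\in\mathcal D_+$ has $R_n(\Theta)\to0$.*
3. *For all Borel sets $S,T$ with $\mathsf P(X\in S,\,V\notin T)=0$,*
$$\mathsf E\{r\,1_S(X)\}\le\mathsf P(V\in T).\tag{1}$$

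*The same equivalence holds for $\mathcal D_\pm$ if (1) is required only when $1_S(X)=1_T(V)$ almost surely.*

Condition (1) is Hall's marriage condition. The intervention must not put more probability on a set of histories than the natural law puts on the mediator values compatible with them.

Suppose, for example, that $A$ is binary and $L$ is absent, and let $\mathsf e=\mathsf P(A=1\mid V)$. Choosing the smallest $T$ for each $S$ reduces (1) to

$$\mathsf P(\mathsf e=1\mid W)\le g_\delta(1\mid W)\le\mathsf P(\mathsf e>0\mid W)\quad\text{almost surely}.$$

By comparison, if $0<g_\delta(1\mid W)<1$, then $\theta_{2,\delta}$ is identified only when $0<\mathsf e<1$ almost surely. Suppose some mediator values occur only among the exposed and none occur only among the unexposed. Then $\theta_{2,\delta}$ is unidentified at every finite tilt, yet every upward tilt has an identified monotone decomposition. A downward tilt that takes $g_\delta(1\mid W)$ below $\mathsf P(\mathsf e=1\mid W)$ has none.

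## 3 Optimality theory for the choice of (in)direct effects

Let $\mathcal H_\pm=L_2(\mathsf P)$, and let $\mathcal H_+$ be its nonnegative elements. Define the *imbalance* of a weight $H(X,Z)$ by

$$\Gamma(H)=\tfrac12\|\mathsf E(H\mid X)-r\|_1+\tfrac12\|\mathsf E(H\mid V)-1\|_1,$$

and let

$$\omega_s(\varepsilon)=\inf_{H\in\mathcal H_s}\{\Gamma(H)+\varepsilon\|H\|\}.$$

This function determines the best attainable risk, with no condition on the mediator mechanism.

**Theorem 2 (Minimax risk over all decompositions).** *Fix any design and $s\in\{+,\pm\}$.*

1. *Every $\Theta\in\mathcal D_s$ satisfies $R_n(\Theta)\ge\omega_s(n^{-1/2})/7$ for all $n$.*
2. *A single $\Theta\in\mathcal D_s$ satisfies $R_n(\Theta)\le6\,\omega_s(n^{-1/2})$ for all $n$.*
3. *For each $n$, some mediator intervention has a cross mean with $R_n(\Theta)\le\omega_+(n^{-1/2})/2$.*

The cross mean built for part 2 may be nonlinear, and the intervention in part 3 may depend on $n$. In the root-$n$ regime neither complication arises. Call $H$ *balanced* if $\Gamma(H)=0$. The balanced weights in $\mathcal H_s$ form a closed convex set. When it is nonempty, let $H_s$ be its unique element of smallest norm.

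**Theorem 3 (Exact asymptotic constant).** *Let $\kappa\in\{0,1,r\}$, so that $\Theta-\mathsf E(\kappa m)$ is, respectively, $\Theta$, $-\mathrm{DE}$ or $\mathrm{IE}$. If $\mathcal H_s$ contains a balanced weight, then*

$$\lim_{n\to\infty}\ n\inf_{\Theta\in\mathcal D_s}R_n\{\Theta-\mathsf E(\kappa m)\}^2=\frac{\|H_s\|^2-\|\kappa\|^2}{4},$$

*and the cross mean $\Theta_s(m)=\mathsf E(H_sm)$ attains all three limits. Otherwise all three limits are infinite.*

The cross mean $\Theta_+$ is the mean outcome under the mediator intervention

$$k(dz\mid x)=\frac{H_+(x,z)}{r(a,w)}\,\mathsf P(dz\mid x).$$

Among all mediator interventions, this one gives the law of $(X,Z)$ closest to the design in $\chi^2$-divergence. Least squares adjustment to given marginals goes back to Deming and Stephan (1940); see also Bickel et al. (1991).

If $H_\circ$ exists and is square integrable, it is balanced and $nR_n(\theta_{2,\delta})^2\to\|H_\circ\|^2/4$. The projection inequality gives

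$$\|H_\circ\|^2\ge\|H_+\|^2+\|H_\circ-H_+\|^2,$$

so $\theta_{2,\delta}$ is strictly suboptimal unless $H_\circ=H_+$.

The optimal effects have two further null properties. If $g_\delta=g$, then $H_s=1$ and both effects vanish. If $Z$ is independent of $A$ given $W$, then $H_s=r$ and the indirect effect vanishes.

For the larger class, the bound has an explicit form.

**Lemma 1 (Optimal signed weight).** *Let $Kf=\mathsf E\{\mathsf E(f\mid V)\mid X\}$. Then*

$$\|H_\pm\|^2-1=\sum_{i=0}^\infty\mathsf E\{(r-1)K^i(r-1)\},$$

*and a balanced weight exists in $\mathcal H_\pm$ exactly when the series is finite. For binary $A$ and no $L$, the series equals*

$$\mathsf E\left[\frac{\{g_\delta(1\mid W)-g(1\mid W)\}^2}{\mathsf E\{\mathsf e(1-\mathsf e)\mid W\}}\right],\qquad\text{with }0/0=0.$$

In the binary case, $\|H_\circ\|^2-1=\mathsf E[\{g_\delta(1\mid W)-\mathsf e\}^2/\{\mathsf e(1-\mathsf e)\}]$. Thus $\theta_{2,\delta}$ needs overlap at all mediator values, whereas $\Theta_\pm$ needs it only on average given $W$.

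## 4 Estimation and statistical inference

We now estimate $\Theta_s$ when the design is unknown, for a known modified treatment policy or an exponential tilt. Write $[u]_+=\max(u,0)$ and $[u]_\pm=u$. We use the following regularity condition.

**(C1)** The weight $H_s$ exists and equals $[u]_s$ for some $u=\phi(X)+\chi(V)$. Let $I=1$ if $s=\pm$, and $I=1\{u>0\}$ if $s=+$. There are functions $f(X)$ and $h(V)$ such that $\tilde m=m-f-h$ satisfies $\mathsf E(I\tilde m\mid X)=\mathsf E(I\tilde m\mid V)=0$.

When $(X,Z)$ takes finitely many values and $H_s$ exists, (C1) follows from Lagrange duality and least squares projection. In general, (C1) says that $(\phi,\chi)$ minimizes the convex criterion $\mathsf E\{[\phi+\chi]_s^2/2-r\phi-\chi\}$ and that $(f,h)$ minimizes $\mathsf E\{I(Y-f-h)^2\}$. Neither problem involves a density of $L$ or $Z$.

For a modified treatment policy, put $j(A,W)=\mathsf E(f\mid A,W)$ and $j^\delta=j(d(A,W),W)$. For an exponential tilt, put $j=j^\delta=\mathsf E(rf\mid W)$. Define

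$$D=[u]_s(Y-f-h)+h+r(f-j)+j^\delta.$$

Let $\hat\Theta_s$ be the cross-fitted average of $D$ over a fixed number of folds of equal size, with $(\phi,\chi,f,h,r,j)$ replaced by estimates having the same arguments. For a tilt, take $\hat r$ of the form $\exp(\delta a)/\hat c(w)$.

**Theorem 4 (Weak convergence).** *Assume (C1) and, in every fold, the following.*

**(C2)** *The six nuisance functions and their estimates are bounded by a constant, and $\hat u,\hat f,\hat h,\hat r,\hat j$ are consistent in $L_2(\mathsf P)$.*

**(C3)** $\|\hat u-u\|\,\|\hat f+\hat h-f-h\|+\|\hat r-r\|\,(\|\hat f-f\|+\|\hat j-j\|)=o_{\mathsf P}(n^{-1/2})$.

**(C4)** *If $s=+$, then $\int|\hat u-u|\,1\{|u|\le|\hat u-u|\}\,d\mathsf P=o_{\mathsf P}(n^{-1/2})$.*

*Then $\hat\Theta_s=\mathsf P_nD+o_{\mathsf P}(n^{-1/2})$ and $\sqrt n(\hat\Theta_s-\Theta_s)\rightsquigarrow N(0,\operatorname{Var}D)$.*

Condition (C4) holds if $|u|$ is bounded away from zero and $\|\hat u-u\|=o_{\mathsf P}(n^{-1/4})$. The direct effect estimator $\mathsf P_nY-\hat\Theta_s$ has asymptotic variance $\operatorname{Var}(Y-D)$. For binary $Y$ with $m\equiv1/2$, we may take $f=1/2$ and $h=0$. Then $\operatorname{Var}D=\|H_s\|^2/4$, the constant in Theorem 3.

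## 5 Application to studies with many mediators

Fix the law of $X$ and the ratio $r$. Given $X=x$, let $Z=(Z_1,\dots,Z_p)$ have i.i.d. coordinates with law $Q_x$, where $x\mapsto Q_x$ is weakly continuous. For $c\ge0$, define

$$C_c=\{(x,x'):w=w',\ \mathrm{KL}(Q_{x'}\,\|\,Q_x)\le c\},\qquad \tau(c)=\min_\pi\ \pi\{(X,X')\notin C_c\}.$$

The minimum is over couplings in which $X$ has its post-intervention law and $X'$ has its natural law. Thus $\tau(c)$ is the smallest fraction of the intervened population that cannot be matched to a natural history with the same covariates and a mediator law within divergence $c$.

**Theorem 5 (Limiting risk).** *In this setting, let $n,p\to\infty$.*

1. *If $\limsup p^{-1}\log n<c$, then $\liminf R_n^+\ge\tau(c)/2$.*
2. *If $\liminf p^{-1}\log n>c$, then $\limsup R_n^+\le\tau(c)/2$.*
3. *If the intervention changes the law of $(W,Z_1)$, then $\tau(c)>0$ for some $c>0$.*

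*In particular, $R_n^+\to\tau(c)/2$ whenever $p^{-1}\log n$ tends to a continuity point $c>0$ of $\tau$.*

The same limits hold for the direct and indirect effects. So whenever the intervention changes the law of $(W,Z_1)$, every monotone decomposition needs exponentially many observations. The next example shows that monotonicity can be the whole reason for this cost.

**Corollary 1 (A Gaussian randomized trial).** *Let $W$ and $L$ be absent, let $A\sim N(0,1)$, and let $Z_i=A+\xi_i$ with independent standard normal errors. Let $g_\delta$ be the $N(\delta,1)$ density for a fixed $\delta>0$, and put $\rho=\{p/(p+1)\}^{1/2}$.*

1. *For fixed $p$, the risks of $\theta_{2,\delta}$, $\psi_{D,\delta}$ and $\psi_{I,\delta}$ are at least $n^{-(1-\rho)-o(1)}$, whereas $R_n(\Theta_+)\le\exp\{(p+1)\delta^2/2\}/(2\sqrt n)$.*
2. *If $p\to\infty$ and $2p^{-1}\log n\to b^2$ with $b>0$, then*
$$R_n^+\to\Phi([\delta-b]_+/2)-1/2,$$
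*where $\Phi$ is the standard normal distribution function.*
3. *For all $n$ and $p$, $R_n^\pm\asymp\min\{1,(p/n)^{1/2}\}$, with constants depending only on $\delta$.*
4. *For each $p$, let $\Psi$ be a direct effect with $\mathsf E(m)-\Psi\in\mathcal D_\pm$ and $|\Psi(m)-\Psi(m')|\le2\sup|m-m'|$. If $p\to\infty$ and $\limsup p^{-1}\log n<\delta^2/8$, then $\liminf R_n(\Psi)>0$.*

Here the intervention is both a shift and a tilt, and mediator positivity holds. Even so, with one mediator the stochastic interventional effects cannot be estimated faster than about $n^{-0.293}$, while $\Theta_+$ is estimable at rate $n^{-1/2}$.

The Lipschitz condition in part 4 holds for any difference between the mean outcomes under two interventions. Hence replacing $\mathsf E(Y)$ by another interventional baseline, such as $\theta_{1,0}$, does not remove the exponential cost.

## 6 Discussion

Mediator positivity can be weakened to Hall's condition and, for monotone decompositions, no further. When root-$n$ estimation is possible, one mediator intervention is optimal within this class for the direct effect, the indirect effect and the cross mean together. Giving up monotonicity can reduce the required sample size exponentially. The resulting cross mean is then an extrapolation with signed weights and is no longer the mean outcome under an intervention.

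Three limitations remain. First, the risks are worst cases over all bounded outcome mechanisms, and smoothness or parametric structure can lower them. Second, the matching upper bounds use the design. Theorem 4 gives sufficient conditions for inference when it is estimated, but not a minimax rate for that problem. Third, our null criteria are deliberately weak, which strengthens the lower bounds. We do not claim that the optimal effects satisfy the individual-level sharp null criterion of Miles (2023).

## Supplementary Materials

Below, $f$ denotes a function of $X$ and $h$ a function of $V$. When either is used as an element of $\mathcal M$, we fix a Borel version with values in $[0,1]$.

### S1 Auxiliary results

**Lemma S1 (Duality).** *For $\varepsilon\ge0$,*

$$\omega_s(\varepsilon)=\sup\big\{\mathsf E(rf)-\mathsf E(h):\ 0\le f,h\le1,\ \|[f-h]_s\|\le\varepsilon\big\}.$$

*For $\varepsilon>0$, the infimum defining $\omega_s(\varepsilon)$ is attained.*

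*Proof.* Let $\mathcal B=\{(f,h):0\le f,h\le1\}$, a convex and weakly compact subset of $L_2\times L_2$. Define

$$\Lambda(f,h;H)=\mathsf E(rf)-\mathsf E(h)-\mathsf E\{H(f-h)\}+\varepsilon\|H\|.$$

This is affine and weakly continuous in $(f,h)$, and convex and continuous in $H\in\mathcal H_s$. Under these conditions, the minimax theorem of Sion (1958) allows $\inf_H$ and $\sup_{\mathcal B}$ to be exchanged.

The supremum over $\mathcal B$ is

$$\mathsf E[r-\mathsf E(H\mid X)]_++\mathsf E[\mathsf E(H\mid V)-1]_++\varepsilon\|H\|.$$

Since $[t]_+=(|t|+t)/2$ and the two bracketed variables have opposite means, this equals $\Gamma(H)+\varepsilon\|H\|$. The infimum over $\mathcal H_s$ is $\mathsf E(rf)-\mathsf E(h)$ if $\|[f-h]_s\|\le\varepsilon$, and $-\infty$ otherwise. This proves the identity.

For $\varepsilon>0$, the objective is convex, continuous and coercive on a closed convex subset of a Hilbert space, so it has a minimizer. ∎

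**Lemma S2 (Two outcome mechanisms).** *Let $\Psi$ be any functional, let $m_0,m_1\in\mathcal M$, and put $\Delta=|\Psi(m_1)-\Psi(m_0)|$.*

*(a) If $|m_i-1/2|\le c<1/2$ for $i=0,1$, then*
$$R_n(\Psi)\ge\frac{\Delta}{2+\sqrt n\,\|m_1-m_0\|\,(1/4-c^2)^{-1/2}}.$$

*(b) In all cases, $R_n(\Psi)\ge\tfrac12\Delta\{1-n\mathsf P(m_0\ne m_1)\}$.*

*Proof.* Let $m_t=(1-t)m_0+tm_1$ and $Y=1\{U_Y\le m_t(X,Z)\}$. Suppose $\hat\Psi$ has worst-case root mean squared error $R<\infty$.

(a) Put $\mu(t)=\mathsf E_t\hat\Psi$. The likelihood is polynomial in $t$ and the likelihood ratios are bounded, so we may differentiate under the integral. The score has mean zero and variance

$$n\mathsf E\frac{(m_1-m_0)^2}{m_t(1-m_t)}\le\frac{n\|m_1-m_0\|^2}{1/4-c^2}.$$

Centering $\hat\Psi$ at $\Psi(m_t)$ and applying Cauchy–Schwarz gives $|\mu'(t)|\le R\sqrt n\,\|m_1-m_0\|(1/4-c^2)^{-1/2}$. Also $|\mu(i)-\Psi(m_i)|\le R$ for $i=0,1$. Integrating over $t\in[0,1]$ gives the bound.

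(b) The two sample laws are within total variation distance $n\mathsf P(m_0\ne m_1)$. Integrate $|\hat\Psi-\Psi(m_0)|+|\hat\Psi-\Psi(m_1)|\ge\Delta$ against their common part. ∎

### S2 Proof of Theorem 2

Put $\varepsilon=n^{-1/2}$. For a weight $H$, define

$$\ell_H(m)=\tfrac12+\mathsf E\{H(m-\tfrac12)\},\qquad\hat\ell_H=\tfrac12+\mathsf P_n\{H(Y-\tfrac12)\}.$$

Then $\hat\ell_H$ is unbiased for $\ell_H(m)$, with variance at most $\varepsilon^2\|H\|^2/4$.

*Part 1.* Take $(f,h)$ feasible in Lemma S1, and set $m_1=1/4+f/2$ and $m_0=m_1-[f-h]_s/2$. If $s=\pm$, then $m_0=1/4+h/2$. If $s=+$, then $m_0=1/4+\min(f,h)/2\le1/4+h/2$. In both cases the definition of $\mathcal D_s$ gives

$$\Theta(m_1)-\Theta(m_0)\ge\{\mathsf E(rf)-\mathsf E(h)\}/2.$$

Since $\sqrt n\|m_1-m_0\|\le1/2$, Lemma S2(a) with $c=1/4$ yields

$$R_n(\Theta)\ge\frac{\mathsf E(rf)-\mathsf E(h)}{4+4/\sqrt3}.$$

Take the supremum over $(f,h)$ and note that $4+4/\sqrt3<7$.

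*Part 2.* We combine weights from a sparse sequence of scales, a device familiar from real interpolation theory. Let

$$\gamma(t)=\min\{\Gamma(H):H\in\mathcal H_s,\ \|H\|\le t\},$$

where the minimum is attained by weak compactness. Put $N_0=1$. Let $N_{i+1}$ be the smallest power of two above $N_i$ with $\gamma(N_{i+1})\le\gamma(N_i)/2$, if one exists. Write $\gamma_i=\gamma(N_i)$, and let $\ell_i=\ell_H$ for a weight attaining $\gamma_i$. If the sequence ends at index $J$, append $\ell_{J+1}=\theta_{2,\delta}$, regarded as a functional on $\mathcal M$. Define

$$\Theta^{(0)}=\ell_0,\qquad\Theta^{(i+1)}=\operatorname{median}\big(\Theta^{(i)}-\tfrac32\gamma_i,\ \ell_{i+1},\ \Theta^{(i)}+\tfrac32\gamma_i\big).$$

Let $\Theta$ be the last term if the sequence is finite, and the limit otherwise. Because $\gamma_{i+1}\le\gamma_i/2$, the limit exists and $|\Theta-\Theta^{(i)}|\le3\gamma_i$.

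We check that $\Theta\in\mathcal D_s$. Suppose $m$ is a function of $X$ alone or of $V$ alone. Conditioning on that variable gives $|\ell_i(m)-\theta_{2,\delta}(m)|\le\gamma_i$. Hence $|\ell_{i+1}(m)-\ell_i(m)|\le3\gamma_i/2$, and by induction $\Theta^{(i)}(m)=\ell_i(m)$. Therefore $\Theta(m)=\theta_{2,\delta}(m)$, which proves validity. If $s=+$, each $\ell_i$ is nondecreasing in $m$, and medians and limits preserve this property.

Estimate $\Theta^{(i)}$ by running the recursion on $\hat\ell_0,\dots,\hat\ell_i$. The median is 1-Lipschitz for the maximum norm, so the error is at most $\max_{k\le i}|\hat\ell_k-\ell_k|$. Its second moment is at most $\varepsilon^2\sum_{k\le i}N_k^2/4\le\varepsilon^2N_i^2$. Thus, whenever $N_i$ is defined,

$$R_n(\Theta)\le3\gamma_i+\varepsilon N_i.$$

Now take any $H\in\mathcal H_s$ and put $t=\|H\|$.

- If $t\le1$, take $i=0$. Then $\gamma_0\le\Gamma(H)$. Also $\Gamma(H)\ge|1-\mathsf EH|\ge1-t$, so $\varepsilon\le\Gamma(H)+\varepsilon t$.
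- If $t>1$, choose $k$ with $2^{k-1}<t\le2^k$, and take the last $i$ with $N_i\le2^k$. Then $N_i\le2t$ and $\gamma_i\le2\gamma(2^k)\le2\Gamma(H)$.

In both cases $R_n(\Theta)\le6\{\Gamma(H)+\varepsilon\|H\|\}$.

*Part 3.* Let $H_0$ attain $\omega_+(\varepsilon)$, and define

$$H_1=H_0\min\Big\{1,\frac r{\mathsf E(H_0\mid X)}\Big\},\qquad H=H_1\min\Big\{1,\frac1{\mathsf E(H_1\mid V)}\Big\},$$

where a factor is one if its denominator vanishes. Then $0\le H\le H_0$, $\mathsf E(H\mid X)\le r$ and $\mathsf E(H\mid V)\le1$. Moreover,

$$1-\mathsf EH=\mathsf E[r-\mathsf E(H_0\mid X)]_++\mathsf E[\mathsf E(H_1\mid V)-1]_+\le\Gamma(H_0).$$

Given $W=w$, the residual measures $\{r-\mathsf E(H\mid X)\}\,\mathsf P(da,dl\mid w)$ and $\{1-\mathsf E(H\mid V)\}\,\mathsf P(dz\mid w)$ are nonnegative and have the same mass $1-\mathsf E(H\mid W=w)$. Take their product, divide by that mass when it is positive, and integrate over $W$. Call the resulting measure $\pi'$.

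Then $\pi=H\cdot\mathsf P+\pi'$ is a probability law under which $X$ has its post-intervention law and $V$ has its natural law. Its conditional law of $Z$ given $X$ defines a mediator intervention. The corresponding cross mean satisfies

$$|\Theta(m)-\ell_H(m)|=\Big|\int(m-\tfrac12)\,d\pi'\Big|\le\tfrac12(1-\mathsf EH).$$

Hence $\hat\ell_H$ has root mean squared error at most $\{\Gamma(H_0)+\varepsilon\|H_0\|\}/2$. ∎

### S3 Proof of Theorem 1

We treat both values of $s$ together.

*1 implies 3.* Put $f=1_S$ and $h=1_T$. The hypothesis on $S$ and $T$ says that $[f-h]_s=0$ almost surely. The function $m=f-[f-h]_s$ therefore equals $f$ almost surely. Everywhere, it equals $h$ if $s=\pm$ and is at most $h$ if $s=+$. Thus

$$\mathsf E(rf)=\Theta(f)=\Theta(m)\le\Theta(h)=\mathsf E(h).$$

*3 implies 2.* Suppose $0\le f,h\le1$ and $[f-h]_s=0$ almost surely. Apply (1) to $S=\{f>t\}$ and $T=\{h>t\}$, and integrate over $t\in[0,1]$. This gives $\mathsf E(rf)\le\mathsf E(h)$, so $\omega_s(0)=0$ by Lemma S1. By its definition as an infimum, $\omega_s(\varepsilon)\downarrow\omega_s(0)$ as $\varepsilon\downarrow0$. Part 2 of Theorem 2 now applies.

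*2 implies 1.* If $m=m'$ almost surely, Lemma S2(b) gives $|\Theta(m)-\Theta(m')|\le2R_n(\Theta)\to0$. ∎

### S4 Proof of Theorem 3

We first show that $\omega_s(\varepsilon)/\varepsilon\to\|H_s\|$ as $\varepsilon\downarrow0$, the limit being infinite if no balanced weight exists. If $H_s$ exists, the ratio is at most $\|H_s\|$. Conversely, suppose the ratio tends to $C<\infty$ along a sequence. The minimizing weights then have imbalance tending to zero and norms with limit superior at most $C$. A subsequence converges weakly in $\mathcal H_s$. The norm and $\Gamma$ are convex and continuous, hence weakly lower semicontinuous. So the limit is balanced and has norm at most $C$, which proves the claim.

If no balanced weight exists, part 1 of Theorem 2 gives $\sqrt nR_n^s\to\infty$. Subtracting $\mathsf E(\kappa m)$ changes each risk by at most $\|r\|/(2\sqrt n)$, so all three limits are infinite.

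Now suppose $H=H_s$ exists. For each of the three choices of $\kappa$,

$$\mathsf E(H\kappa)=\mathsf E(r\kappa)=\|\kappa\|^2,\qquad\text{so}\qquad\|H-\kappa\|^2=\|H\|^2-\|\kappa\|^2.$$

Balance implies $\Theta_s\in\mathcal D_s$. The estimator $\mathsf P_n\{(H-\kappa)(Y-1/2)\}+\mathsf E(H-\kappa)/2$ is unbiased, with variance at most $\|H-\kappa\|^2/(4n)$. This proves the upper bound.

For the lower bound, we may assume $H\ne\kappa$. Take near-maximizers in Lemma S1 along a sequence $\varepsilon_k\downarrow0$, and multiply them by $\|H\|/\varepsilon_k$. This gives bounded functions $f_k(X)$ and $h_k(V)$ such that $u_k=[f_k-h_k]_s$ satisfies

$$\|u_k\|\le\|H\|,\qquad\mathsf E(rf_k)-\mathsf E(h_k)\to\|H\|^2.$$

By balance, $\mathsf E(rf_k)-\mathsf E(h_k)=\mathsf E\{H(f_k-h_k)\}\le\mathsf E(Hu_k)$. Therefore $\|u_k-H\|^2\le2\|H\|^2-2\mathsf E(Hu_k)\to0$.

Fix $k$ and put $\kappa_k=\min(\kappa,k)$. For small $t>0$, define

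$$m_1=\tfrac12+t(f_k-\kappa_k),\qquad m_0=\tfrac12+t(f_k-u_k).$$

Then $m_1$ is a function of $X$, and $m_0\le1/2+th_k$ with equality when $s=\pm$. For every $\Theta\in\mathcal D_s$, the functional $\Psi=\Theta-\mathsf E(\kappa m)$ therefore satisfies $\Psi(m_1)-\Psi(m_0)\ge tG_k$, where

$$G_k=\mathsf E(rf_k)-\mathsf E(h_k)-\mathsf E(r\kappa_k)-\mathsf E\{\kappa(u_k-\kappa_k)\}.$$

As $k\to\infty$, $G_k\to\|H-\kappa\|^2$. Also $m_1-m_0=t(u_k-\kappa_k)$. Apply Lemma S2(a), let $n\to\infty$, and then let $t\to0$. For all large $k$ this gives

$$\liminf_n\sqrt n\inf_{\Theta\in\mathcal D_s}R_n(\Psi)\ge\frac{G_k}{2\|u_k-\kappa_k\|}.$$

The right side tends to $\|H-\kappa\|/2$. ∎

The limit stated for $\theta_{2,\delta}$ after Theorem 3 follows in the same way. Use $\hat\ell_{H_\circ}$ for the upper bound, and $m_0=1/2$ and $m_1=1/2+t\min(H_\circ,k)$ for the lower bound.

### S5 Proof of Lemma 1

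Define $Tv=\mathsf E\{v-\mathsf E(v\mid V)\mid X\}$, an operator from $L_2(\mathsf P)$ to the square-integrable functions of $X$. Then $T^*f=f-\mathsf E(f\mid V)$ and $TT^*=\mathrm{Id}-K$, where $0\le K\le\mathrm{Id}$.

The weight $1+v$ is balanced exactly when $Tv=r-1$ and $\mathsf E(v\mid V)=0$. The minimum-norm solution of the first equation lies in the closure of the range of $T^*$, so it also satisfies the second.

Let $\sigma$ be the spectral measure of $K$ at $r-1$. By polar decomposition, $Tv=r-1$ is solvable exactly when $\int(1-\lambda)^{-1}d\sigma(\lambda)$ is finite, and this integral is the smallest squared norm of a solution. Expanding $(1-\lambda)^{-1}$ gives the series.

In the binary case, every balanced $H$ satisfies

$$\mathsf E\{(H-1)(A-\mathsf e)\mid W\}=g_\delta(1\mid W)-g(1\mid W).$$

The conditional Cauchy–Schwarz inequality gives the stated expression as a lower bound for $\|H-1\|^2$. When it is finite, it is attained by the balanced weight

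$$H=1+\frac{g_\delta(1\mid W)-g(1\mid W)}{\mathsf E\{\mathsf e(1-\mathsf e)\mid W\}}(A-\mathsf e).\qquad∎$$

### S6 Proof of Theorem 4

Condition on one training sample. Write $H=H_s$ and $\hat H=[\hat u]_s$, and let $\hat D$ be the estimated version of $D$. Balance gives $\mathsf E(H\hat f)=\mathsf E(r\hat f)$ and $\mathsf E(H\hat h)=\mathsf E(\hat h)$. For both types of intervention, $\mathsf E(\hat j^\delta)=\mathsf E(r\hat j)$. Consequently,

$$\mathsf E\hat D-\Theta_s=\mathsf E\{(\hat H-H)(m-\hat f-\hat h)\}+\mathsf E\{(\hat r-r)(\hat f-\hat j)\}.$$

In particular, $\mathsf ED=\Theta_s$.

Since $H=Iu$, and both $u$ and $\hat u$ are sums of a function of $X$ and a function of $V$, (C1) gives $\mathsf E(H\tilde m)=\mathsf E(I\hat u\tilde m)=0$. Also $\mathsf E\{(\hat r-r)(f-j)\}=0$. For a modified treatment policy, this follows by conditioning on $(A,W)$. For a tilt, it holds because $\hat r/r$ is a function of $W$ and $\mathsf E\{r(f-j)\mid W\}=0$. Hence

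$$\mathsf E\hat D-\Theta_s=\mathsf E\{(\hat H-H)(f+h-\hat f-\hat h)\}+\mathsf E\{(\hat r-r)(\hat f-f-\hat j+j)\}+\mathsf E\{(\hat H-I\hat u)\tilde m\}.$$

Because $|\hat H-H|\le|\hat u-u|$, the first two terms are $o_{\mathsf P}(n^{-1/2})$ by (C3). The third is zero if $s=\pm$. If $s=+$, it is controlled by (C4), since $\tilde m$ is bounded and

$$|\hat H-I\hat u|\le|\hat u-u|\,1\{|u|\le|\hat u-u|\}.$$

Finally, (C2) and the identity $\|\hat j^\delta-j^\delta\|^2=\mathsf E\{r(\hat j-j)^2\}$ give $\mathsf E(\hat D-D)^2=o_{\mathsf P}(1)$. By the conditional Chebyshev inequality, the centered average of $\hat D-D$ over the validation fold is $o_{\mathsf P}(n^{-1/2})$. Sum over folds and apply the central limit theorem. ∎

### S7 Proof of Theorem 5

Let $\nu$ and $\mu$ be the post-intervention and natural laws of $X$. We use two classical results.

- The variational formula of Donsker and Varadhan (1975) states that $\mathrm{KL}(Q'\|Q)=\sup_\varphi\{Q'\varphi-\log Q\exp(\varphi)\}$, over bounded continuous $\varphi$. It implies that $C_c$ is closed.
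- For a closed set $C$, the theorem of Strassen (1965; see Villani, 2003, Theorem 1.27) states that $\min_\pi\{1-\pi(C)\}=\sup_F\{\nu(F)-\mu(C[F])\}$. Here $F$ ranges over closed sets and $C[F]=\{x':(x,x')\in C\text{ for some }x\in F\}$.

By inner regularity,

$$\tau(c)=\sup\{\nu(F)+\mu(G)-1:\ F,G\text{ compact},\ (F\times G)\cap C_c=\emptyset\}.\tag{2}$$

*Part 1.* Fix $F$ and $G$ as in (2), and choose $\eta>0$ with $\limsup p^{-1}\log n<c-\eta$. On the compact set $\{(x,x')\in F\times G:w=w'\}$, the divergence exceeds $c$. By the variational formula and a finite subcover, there are bounded continuous $\varphi_1,\dots,\varphi_N$ such that, on this set,

$$\max_{i\le N}\{Q_{x'}\varphi_i-\log Q_x\exp(\varphi_i)\}>c.$$

Put $\bar\varphi_i(z)=p^{-1}\sum_k\varphi_i(z_k)$. Let $T$ be the set of $(w,z)$ for which some $x'\in G$ with $w'=w$ satisfies $|\bar\varphi_i(z)-Q_{x'}\varphi_i|\le\eta$ for all $i$. This set is closed because $G$ is compact. Chebyshev's inequality gives $\mathsf P(V\in T)\ge\mu(G)-o(1)$.

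If $X\in F$ and $V\in T$, then $\bar\varphi_i(Z)-\log Q_X\exp(\varphi_i)>c-\eta$ for some $i$. Markov's inequality, applied conditionally on $X$, gives

$$\mathsf P(X\in F,\,V\in T)\le N\exp\{-p(c-\eta)\}=o(1/n).$$

Take $m_1=1_F(x)$ and $m_0=1_F(x)\{1-1_T(w,z)\}$. They differ with probability $o(1/n)$. Since $m_0\le1-1_T$, every $\Theta\in\mathcal D_+$ satisfies

$$\Theta(m_1)-\Theta(m_0)\ge\nu(F)-\mathsf P(V\notin T)\ge\nu(F)+\mu(G)-1-o(1).$$

Lemma S2(b) and (2) prove the claim.

*Part 2.* We truncate a likelihood ratio, as in the proof of Stein's lemma and in Chatterjee and Diaconis (2018). Choose $c'$ with $c<c'<\liminf p^{-1}\log n$. Draw $(X,X')$ from a coupling $\pi$ attaining $\tau(c)$, and then draw $Z\sim Q_{X'}^{\otimes p}$. Using jointly measurable versions of the densities, let $\mathcal E$ be the event

$$(X,X')\in C_c\qquad\text{and}\qquad\prod_{k=1}^p\frac{dQ_{X'}}{dQ_X}(Z_k)\le\exp(pc').$$

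By the law of large numbers and dominated convergence, its probability tends to $1-\tau(c)$.

The law of $(X,Z)$ restricted to $\mathcal E$ has a density $H$ with respect to $\mathsf P$, and $0\le H\le r\exp(pc')$. Its $X$-marginal is at most $\nu$. Since $W=W'$ on $\mathcal E$, its $V$-marginal is at most the natural law. Therefore

$$\Gamma(H)=1-\mathsf EH\to\tau(c),\qquad\|H\|^2\le\exp(pc')\,\mathsf E(rH)\le\exp(pc')\|r\|^2=o(n).$$

Part 3 of Theorem 2 gives the claim.

*Part 3.* Suppose $\tau(1/k)=0$ for all $k$, with optimal couplings $\pi_k$. These are tight. Any weak limit point gives probability one to each closed set $C_{1/k}$, and hence to $C_0$. Then $(W,Q_X)$ has the same law under $\nu$ and $\mu$, and so does $(W,Z_1)$. ∎

### S8 Proof of Corollary 1

Let $B=\mathsf E(A\mid Z)=\sum_iZ_i/(p+1)$. Then $B\sim N(0,\rho^2)$, and $U=\sqrt{p+1}\,(A-B)$ is standard normal and independent of $Z$. Write $r_t=\exp(tA-t^2/2)$, so that $r=r_\delta$.

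*Part 1.* The variable $S=(A-B/\rho)/\sqrt2$ is $N(0,1-\rho)$ under the design. Under the product law defining $\theta_{2,\delta}$, it is $N(\delta/\sqrt2,1)$. Put $t=\{2(1-\rho)\log n\}^{1/2}$, so that $\mathsf P(S>t)\le1/n$. Lemma S2(a) with $m_0=1/4$ and $m_1=1/4+1\{S>t\}/2$ gives

$$R_n(\theta_{2,\delta})\ge\{1-\Phi(t)\}/7=n^{-(1-\rho)-o(1)}.$$

As $L$ is absent, $\theta_{1,0}=\mathsf E(m)$ and $\theta_{1,\delta}=\mathsf E(rm)$ have risk $O(n^{-1/2})$. Since $1-\rho<1/2$, the bound passes to both effects.

With $\lambda=\delta\sqrt{p+1}$, the law of $(A+\delta,Z)$ has density $\exp(\lambda U-\lambda^2/2)$ with respect to $\mathsf P$. This nonnegative weight is balanced and has squared norm $\exp(\lambda^2)$. The bound on $R_n(\Theta_+)$ follows from $R_n(\Theta_+)\le\|H_+\|/(2\sqrt n)$.

*Part 2.* Here $\mathrm{KL}(Q_{a'}\|Q_a)=(a-a')^2/2$. Thus $\tau(b^2/2)$ is the smallest probability of $|A_\delta-A'|>b$ over couplings of $A_\delta\sim N(\delta,1)$ and $A'\sim N(0,1)$. It is zero if $b\ge\delta$.

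Otherwise put $t=(\delta-b)/2$. Under any coupling, the probability is at least

$$\Pr(A_\delta>t+b)-\Pr(A'>t)=2\Phi(t)-1.$$

A maximal coupling of $A_\delta$ and $A'+b$ attains this value. So $\tau$ is continuous, and Theorem 5 applies.

*Part 3.* Gaussian conditioning gives $Kr_t=r_{t\rho^2}$, and $\mathsf E(r_tr_{t'})=\exp(tt')$. By Lemma 1 and convexity of the exponential,

$$\|H_\pm\|^2-1=\sum_{i\ge0}\{\exp(\delta^2\rho^{2i})-1\}\le\frac{\exp(\delta^2)-1}{1-\rho^2}=(p+1)\{\exp(\delta^2)-1\}.$$

Together with $R_n(\theta_{2,\delta})\le1/2$, this gives the upper bound.

For the lower bound, take $f=t\Phi(A)$ and $h=t\Phi(B)$ with $t=\min\{1,(p/n)^{1/2}\}$. Then $\|f-h\|\le n^{-1/2}$ and $\mathsf E(rf)-\mathsf E(h)=t\{\Phi(\delta/\sqrt2)-1/2\}$. Apply Lemma S1 and part 1 of Theorem 2.

*Part 4.* Choose $0<c<\delta/2$ with $\limsup p^{-1}\log n<c^2/2$. For $M>0$, let $f=\Phi(A/M)$ and $h=\Phi(B/M)$. Let $m$ equal $f$ where $|A-B|\le c$ and $h$ elsewhere.

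Validity gives $\Psi(h)=0$ and $|\Psi(f)|=\Phi(\delta/\sqrt{1+M^2})-1/2$. Since $\sup|m-h|\le c/(M\sqrt{2\pi})$,

$$|\Psi(f)-\Psi(m)|\ge\Phi\Big(\frac\delta{\sqrt{1+M^2}}\Big)-\frac12-\frac{2c}{M\sqrt{2\pi}}.$$

As $M\to\infty$, the right side is asymptotic to $(\delta-2c)/(M\sqrt{2\pi})$. It is therefore positive for some $M$ that does not depend on $p$. Finally,

$$\mathsf P(m\ne f)\le2\exp\{-(p+1)c^2/2\}=o(1/n),$$

and Lemma S2(b) completes the proof. ∎

## References

Bai, Y., Sun, B. and Cui, Y. (2026). Direct and indirect effects of stochastic interventions under unmeasured confounding. arXiv:2612.18353.

Bickel, P. J., Ritov, Y. and Wellner, J. A. (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. *Annals of Statistics* 19.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability* 28.

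Chatton, A., Lefebvre, G., Schnitzer, M. E. and Talbot, D. (2026). The positivity assumption in causal mediation analyses? Checked! arXiv:2607.25072.

Crump, R. K., Hotz, V. J., Imbens, G. W. and Mitnik, O. A. (2009). Dealing with limited overlap in estimation of average treatment effects. *Biometrika* 96.

Deming, W. E. and Stephan, F. F. (1940). On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. *Annals of Mathematical Statistics* 11.

Díaz, I. and Hejazi, N. S. (2020). Causal mediation analysis for stochastic interventions. *Journal of the Royal Statistical Society, Series B* 82.

Díaz, I. and van der Laan, M. J. (2012). Population intervention causal effects based on stochastic interventions. *Biometrics* 68.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Donsker, M. D. and Varadhan, S. R. S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics* 28.

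Hall, P. (1935). On representatives of subsets. *Journal of the London Mathematical Society* 10.

He, Q. and Zhang, B. (2026). Dealing with positivity violations in mediation analysis via weighted controlled effects, with application to assessing immune correlates of protection in antigen-experienced participants. arXiv:2604.06407.

Hejazi, N. S., Rudolph, K. E., van der Laan, M. J. and Díaz, I. (2023). Nonparametric causal mediation analysis for stochastic interventional (in)direct effects. *Biostatistics* 24. arXiv:2009.06203.

Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. *Journal of the American Statistical Association* 114.

Levis, A. W. and Bonvini, M. (2026). Sharp mediation analysis with recanting witnesses. arXiv:2612.15458.

Levis, A. W., Kennedy, E. H., McClean, A., Balakrishnan, S. and Wasserman, L. (2024). Stochastic interventions, sensitivity analysis, and optimal transport. arXiv:2411.14285.

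Li, F., Morgan, K. L. and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. *Journal of the American Statistical Association* 113.

Miles, C. H. (2023). On the causal interpretation of randomised interventional indirect effects. *Journal of the Royal Statistical Society, Series B* 85.

Pearl, J. (2001). Direct and indirect effects. *Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence*.

Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. *Epidemiology* 3.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36.

VanderWeele, T. J., Vansteelandt, S. and Robins, J. M. (2014). Effect decomposition in the presence of an exposure-induced mediator-outcome confounder. *Epidemiology* 25.

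Villani, C. (2003). *Topics in Optimal Transportation*. American Mathematical Society.
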